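\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newcommand{\e}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pr}{\mathbb{P}_\theta}
\newcommand{\esp}{\mathbb{E}_\theta}
\newcommand{\pro}{\mathbb{P}_0}
\newcommand{\espo}{\mathbb{E}_0}
\newcommand{\Q}{Q_\theta}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{An elementary proof of the existence of Information divergence rates in multiple-hidden i.i.d.\ models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Arribas-Gil (2009) on the multiple-hidden i.i.d.\ model of sequence alignment. As in that work, the parameters have positive entries and each sequence receives on average one letter per ancestral position. We show that both normalized log-likelihoods converge almost surely and that both Information divergence rates are non negative. The rates are positive when, under each parameter, the emission laws have a common marginal, and the two marginals differ. Kingman's theorem and the mixing arguments of the original proof are replaced by the law of large numbers and Kolmogorov's zero-one law. Convergence in $\mathbb{L}_1$ always holds for the likelihood with unknown ancestral length. With known length, it holds exactly when the log-likelihoods are eventually integrable. An example shows that this condition, missing from the original statement, can fail. The proofs cover star trees and arbitrary phylogenetic trees.
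\end{abstract}

\section{Introduction}

Statistical alignment treats the insertions and deletions that separate related biological sequences as hidden variables, an approach that rests on the TKF91 evolution model of \citet{TKF}. To justify maximum likelihood estimation, one first shows that the normalized log-likelihood has a limit, and then asks where this limit is maximal. For two sequences this was done by \citet{AGM}, and their results were extended to context dependent substitutions by \citet{AM}. For several sequences related by a known tree, \citet{AG} introduced the multiple-hidden i.i.d.\ model. Theorem~1 of that paper concerns the convergence of two log-likelihoods, $\ell_n$ and $w_n$, and Theorem~2 the sign of the resulting Information divergence rates.

The convergence proofs in these works follow \citet{Leroux}, and we know of no other proof for this model. They invoke the subadditive ergodic theorem of \citet{Kingman}, and obtain ergodicity from an approximation by cylinder sets and the zero-one law of \citet{Sucheston} for mixing processes. The ergodicity argument can be shortened by viewing the observations as a random walk, as is customary for the entropy of random walks on groups \citep{Derriennic}. This still leaves the main work to Kingman's theorem. It also leaves some parameters uncovered, because $\ell_n$ need not be integrable.

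In this work we prove both theorems directly, using only the classical limit theorems for independent variables. The starting point is that any $k$ words of length at most $2n$ can be emitted in exactly $n$ steps with probability at least $c^n$, for some $c>0$. Typical observations have only one letter per step in each sequence. So we may spend extra steps on the rare unfavorable parts of the data, and recover them by emitting a short final part at double speed. This gives a single argument for both likelihoods, with no integrability condition on them. All the divergence properties then follow from a single first moment bound.

Several ingredients are borrowed. The supermultiplicativity of the likelihoods is used by \citet{AG}. The invariance of the upper limit and the greedy cutting into favorable intervals come from the proofs of ergodic theorems by \citet{KW} and \citet{Steele}. Those arguments, like the extension by \citet{Raquepas}, control the unfavorable intervals by an integrability assumption; the reallocation of steps, which takes its place, is our addition. For the divergence properties we combine the polynomial count of length vectors of \citet{AGM} with a standard bound on likelihood ratios \citep[Lemma~1]{AC}.

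One clause of the original statement has to be corrected. Theorem~1\,i) of \citet{AG} also asserts that $\ell_n/n$ converges in $\mathbb{L}_1$, and identifies the limit through expectations. This is false for some parameters. We prove it whenever $\ell_n$ is integrable for all large $n$, a condition which is also necessary. Every other assertion of the two theorems is proved under the original hypotheses.

Section~\ref{model} recalls the model on a star tree and its likelihoods. Section~\ref{rates} contains the two theorems and their proofs, and Section~\ref{tree} carries them over to an arbitrary tree. In Section~\ref{examples} we check the integrability condition for the TKF91 model and give an example where it fails. A short discussion follows.

\section{The multiple-hidden i.i.d.\ model on a star tree}\label{model}

Let $\A$ be a finite alphabet, $k$ the number of sequences and $\N=\{0,1,\dots\}$. The hidden variables $\{\e_n\}_{n\geq1}$, one for each ancestral position, are i.i.d.\ with law $\pi$ on $\{0,1\}^k\times\N^k$. If $\e_n=(\delta^{1:k},a^{1:k})$, step $n$ first appends one letter to each sequence in $J=\{i:\delta^i=1\}$, these letters having joint law $h_J$. It then appends $a^i$ further letters, each of law $f$, to sequence $i$, for $i=1,\dots,k$. Given the hidden variables, all these draws are independent.

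The parameter is $\theta=(\pi,\{h_J\},f)\in\Theta$. We write $\pr$ and $\esp$ for probability and expectation under $\theta$, and $\pro$ and $\espo$ under the true parameter $\theta_0$, whose last component is $f_0$. The standing assumption of \citet{AG} is in force throughout.

\begin{assumption}\label{mean}
For every $\theta\in\Theta$, the expected number of letters appended to each sequence in one step is $1$.
\end{assumption}

\subsection{Observations}

Let $\M$ be the set of $k$-tuples $x=(x^1,\dots,x^k)$ of finite, possibly empty, words on $\A$. We write $xy$ for coordinatewise concatenation and $|x|$ for the length of the longest word of $x$. The letters emitted at step $n$ form a \emph{block} $Y_n\in\M$. Under $\pr$ the blocks are i.i.d., and we call their law $\mu_\theta$. Put
$$
S_{m,n}=Y_{m+1}\cdots Y_n,\qquad S_n=S_{0,n}.
$$
Thus $S_n$ is the observation after $n$ steps. Let $Z_n=(Z_n^1,\dots,Z_n^k)$ be its vector of lengths. By Assumption~\ref{mean} and the strong law of large numbers, under every parameter,
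\begin{equation}\label{lln}
Z_n^i/n\longrightarrow1\quad\text{almost surely},\qquad i=1,\dots,k.
\end{equation}
In particular the process writes $k$ infinite sequences $X^1,\dots,X^k$, and the words of $S_n$ are prefixes of them. In the notation of \citet{AG}, $S_n$ is $\mathbb{X}_{1_k:Z_n}$.

\subsection{Likelihoods}

Depending on whether the ancestral length is known or not, the likelihood of $x\in\M$ is
$$
\mu_\theta^n(x)=\pr(S_n=x)\qquad\text{or}\qquad \Q(x)=\pr(S_m=x\text{ for some }m\geq1).
$$
Clearly $\mu_\theta^n\leq\Q\leq1$. The two log-likelihoods are
$$
\ell_n(\theta)=\log\mu_\theta^n(S_n),\qquad w_n(\theta)=\log\Q(S_n),\qquad n\geq1.
$$

\begin{remark}
A sum over hidden paths of all lengths gives $\sum_{m\geq1}\mu_\theta^m(x)$. This equals $\Q(x)/(1-p)$, where $p<1$ is the probability of the empty block, because on reaching $x$ the walk stays there for a geometric time and never returns. Using this sum adds a constant to $w_n(\theta)$ and changes none of the limits below. The supremum formula in Theorem~\ref{conv} refers to $\Q$ itself.
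\end{remark}

\section{Information divergence rates on a star tree}\label{rates}

\subsection{Existence of the rates}

Let $\Theta_0$ be the set of $\theta\in\Theta$ for which $\pi$, $f$ and all the $h_J$ are everywhere positive. If $\theta\in\Theta_0$, then $\mu_\theta(y)>0$ for every $y\in\M$, since $y$ can be emitted by insertions alone.

\begin{thm}\label{conv}
Under Assumption~\ref{mean}, let $\theta_0,\theta\in\Theta_0$.
\begin{itemize}
\item[i)] The sequence $n^{-1}\ell_n(\theta)$ converges $\pro$-almost surely to a finite constant $\ell(\theta)$. If $\ell_n(\theta)$ is $\pro$-integrable for all large $n$, it also converges in $\mathbb{L}_1$, and
$$
\ell(\theta)=\lim_{n\to\infty}\frac1n\,\espo[\ell_n(\theta)]=\sup_n\frac1n\,\espo[\ell_n(\theta)].
$$
\item[ii)] The sequence $n^{-1}w_n(\theta)$ converges $\pro$-almost surely and in $\mathbb{L}_1$ to the finite constant
$$
w(\theta)=\lim_{n\to\infty}\frac1n\,\espo[w_n(\theta)]=\sup_n\frac1n\,\espo[w_n(\theta)].
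$$
\end{itemize}
\end{thm}

Since $\ell(\theta)$ is finite, the condition in i) is necessary both for convergence in $\mathbb{L}_1$ and for convergence of the expectations to $\ell(\theta)$. The almost sure limits define the rates on the whole of $\Theta_0$.

\begin{defi}
The Information divergence rates at $\theta\in\Theta_0$ are
$$
D(\theta|\theta_0)=w(\theta_0)-w(\theta),\qquad D^*(\theta|\theta_0)=\ell(\theta_0)-\ell(\theta).
$$
\end{defi}

\begin{proof}[Proof of Theorem~\ref{conv}]
Take $F_n=\mu_\theta^n$ for i) and $F_n=\Q$ for ii), so that $0<F_n\leq1$. Let $c>0$ be the minimum of $\mu_\theta$ on the finite set $\{y:|y|\leq2\}$. For $m,n\geq1$,
\begin{align}
F_{m+n}(xy)&\geq F_m(x)F_n(y),\label{super}\\
F_n(x)&\geq c^n\qquad\text{if }|x|\leq2n.\label{crude}
\end{align}
Inequality \eqref{super} holds because the blocks start afresh at time $m$ in case i), and at the first visit to $x$ in case ii). For \eqref{crude}, write $x$ as a product of $n$ blocks $y$ with $|y|\leq2$. From now on we work under $\pro$.

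\medskip
\emph{The upper limit is constant.} Let $L_j=\limsup_r r^{-1}\log F_r(S_{j,j+r})$ for $j\geq0$. These variables have a common law, carried by $[\log c,0]$ in view of \eqref{lln} and \eqref{crude}. Taking $m=1$ in \eqref{super} gives $L_j\geq L_{j+1}$, so they are almost surely equal. Hence $L_0$ coincides almost surely with the tail variable $\lim_jL_j$. By Kolmogorov's zero-one law it is a constant $L\in[\log c,0]$.

\medskip
\emph{The lower limit equals $L$.} Fix $\gamma<L$ and $0<\eta<1/3$. Given an integer $N\geq1$, call $j\geq0$ \emph{good} if
\begin{equation}\label{good}
F_r(S_{j,j+r})\geq e^{\gamma r}\quad\text{for some }1\leq r\leq N,
\end{equation}
and \emph{bad} otherwise. Put $B_j=(1+|Y_{j+1}|)\ind{j\text{ is bad}}$. Since $L_0>\gamma$ almost surely and $\espo|Y_1|\leq k$, dominated convergence lets us fix $N$ with $\espo[B_0]<\eta$. Each $B_j$ is the same function of $(Y_{j+1},\dots,Y_{j+N})$, so the $B_j$ are i.i.d.\ along each residue class modulo $N$. By the strong law, almost surely
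\begin{equation}\label{few}
\sum_{j<n}B_j\leq\eta n\quad\text{for all large }n.
\end{equation}

Fix an outcome satisfying \eqref{lln} and \eqref{few}, and let $n$ be large. We cut $S_n$ into pieces and share $n$ steps among them. Start at $j=0$ and repeat the following while $j<(1-3\eta)n$.
\begin{itemize}
\item If $j$ is good, take $r$ as in \eqref{good}, cut off $S_{j,j+r}$, give it $r$ steps, and move to $j+r$.
\item If $j$ is bad, cut off $Y_{j+1}$, give it $B_j$ steps, and move to $j+1$.
\end{itemize}
We stop at a position $t$ with $(1-3\eta)n\leq t<(1-3\eta)n+N<n$. Let $g$ and $b$ be the total numbers of steps given to the good and to the bad pieces. Then
$$
g\leq t\leq g+b\qquad\text{and}\qquad b\leq\eta n.
$$
Give the remaining $s=n-g-b\geq2\eta n-N$ steps to the last piece $S_{t,n}$. By \eqref{lln}, $|S_{t,n}|=3\eta n+o(n)\leq2s$. So \eqref{crude} applies to the last piece, as it does to every bad piece. Multiplying the bounds for all pieces by means of \eqref{super}, we get
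$$
F_n(S_n)\geq e^{\gamma g}\,c^{\,b+s}\geq e^{\gamma n}\,c^{\,4\eta n},
$$
because $\gamma<0$ and $b+s=n-g\leq n-t+b\leq4\eta n$. Letting $\gamma\uparrow L$ and $\eta\downarrow0$ along sequences shows that $W_n=\log F_n(S_n)$ satisfies $W_n/n\to L$ almost surely.

\medskip
\emph{Expectations.} In case ii) every $W_n$ is integrable, since \eqref{crude} gives $\Q(x)\geq c^{1+|x|}$ and $\espo|S_n|\leq kn$. So in both cases we may suppose that $W_n$ is integrable for all $n\geq m$, for some $m\geq1$. For such $n$, split $\{1,\dots,n\}$ into intervals with lengths in $[m,2m)$. There are at most $n$ of them, so by \eqref{super} $|W_n|/n$ is bounded by an average of variables, each distributed as one of $|W_m|,\dots,|W_{2m-1}|$. Such averages are uniformly integrable. Hence $W_n/n\to L$ in $\mathbb{L}_1$, and $\espo[W_n]/n\to L$. Finally, \eqref{super} gives $\espo[W_{qr}]/(qr)\geq\espo[W_r]/r$ for all $q,r\geq1$, and letting $q\to\infty$ shows that $L$ is the supremum.
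\end{proof}

\subsection{Divergence properties of the rates}

Let $\Theta_{marg}$ be the set of $\theta\in\Theta_0$ for which every one-dimensional marginal of every $h_J$ equals $f$. Under such a parameter the letters of $X^1$ are i.i.d.\ with law $f$. Indeed, given the hidden variables, they come from distinct independent draws and each has law $f$.

\begin{thm}\label{div}
Under Assumption~\ref{mean}, let $\theta_0,\theta\in\Theta_0$.
\begin{itemize}
\item We have $D^*(\theta|\theta_0)\geq D(\theta|\theta_0)\geq0$.
\item If $\theta_0,\theta\in\Theta_{marg}$, then
$$
D^*(\theta|\theta_0)\geq D(\theta|\theta_0)\geq\sum_{u\in\A}f_0(u)\log\frac{f_0(u)}{f(u)},
$$
so that both rates are positive when $f\neq f_0$.
\end{itemize}
\end{thm}

\begin{proof}
For the first assertion put $\rho(x)=1$ and $\kappa=0$. For the second put $\rho(x)=\prod_j f_0(x^1_j)/f(x^1_j)$, a product over the letters of the first word of $x$, and let $\kappa$ be the Kullback-Leibler divergence in the statement. In both cases $n^{-1}\log\rho(S_n)\to\kappa$ $\pro$-almost surely, by \eqref{lln} and the strong law.

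For $z\in\N^k$, let $X_{[z]}\in\M$ consist of the prefixes of $X^1,\dots,X^k$ with lengths $z$. In both cases $\esp[\rho(X_{[z]})]=1$. If $x$ has lengths $z$, then $\Q(x)\leq\pr(X_{[z]}=x)$. Therefore
$$
\espo\left[\frac{\Q(S_n)\rho(S_n)}{\mu_{\theta_0}^n(S_n)}\,\ind{|S_n|\leq2n}\right]
=\sum_{|x|\leq2n}\Q(x)\rho(x)
\leq\sum_{z\in\{0,\dots,2n\}^k}\esp[\rho(X_{[z]})]=(2n+1)^k.
$$
By Markov's inequality, the Borel-Cantelli lemma and \eqref{lln}, $\pro$-almost surely
$$
\Q(S_n)\rho(S_n)\leq n^2(2n+1)^k\,\mu_{\theta_0}^n(S_n)\quad\text{for all large }n.
$$
Taking logarithms and dividing by $n$ yields
$$
w(\theta)+\kappa\leq\ell(\theta_0).
$$
Since $\ell\leq w$ on $\Theta_0$, the case $\theta=\theta_0$ gives $w(\theta_0)=\ell(\theta_0)$. It follows that $D^*(\theta|\theta_0)\geq D(\theta|\theta_0)\geq\kappa$.
\end{proof}

The identity $w(\theta_0)=\ell(\theta_0)$ obtained on the way is the analogue of the equality between Green speed and asymptotic entropy for random walks on groups \citep{BP,BHM}.

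\section{Extension to an arbitrary tree}\label{tree}

On a tree with inner nodes \citep[Section~5]{AG}, the i.i.d.\ variable $\e_n$ records the fate of the $n$-th root position at every node, together with the insertions descending from it and their own fates. A position born at the root or at an inner node survives in some set $J$ of leaves, and emits one letter in each of them, with joint law $h_J$. A position inserted on a terminal branch emits one letter of law $f$. Given the hidden variables, these draws are again independent. We keep Assumption~\ref{mean}, which for these trees is Assumption~2 of that paper, and the definitions of $\Theta_0$ and $\Theta_{marg}$.

Section~\ref{rates} used only three facts about the model, and each remains true.
\begin{enumerate}
\item The blocks are i.i.d.\ and each of their words has mean length $1$. This holds by construction and by Assumption~\ref{mean}.
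\item If $\theta\in\Theta_0$, then $\mu_\theta(y)>0$ for all $y\in\M$. Indeed, consider the hidden state in which the root position survives without insertions at all inner nodes, is deleted on every terminal branch, and leaves at leaf $i$ as many inserted positions as $y^i$ has letters. This state has positive probability and emits $y$ with positive probability.
\item If $\theta\in\Theta_{marg}$, the letters of $X^1$ are i.i.d.\ with law $f$. Indeed, each draw contributes at most one letter to $X^1$, and that letter has law $f$.
\end{enumerate}
Theorems~\ref{conv} and~\ref{div} therefore hold on an arbitrary tree, with the same proofs.

\section{Examples}\label{examples}

The following examples concern the integrability condition in Theorem~\ref{conv}\,i). They are not used in the proofs above.

\subsection{The TKF91 model}

Let $\theta\in\Theta_0$, with $\pi$ given by the TKF91 model with insertion and deletion rates both equal to $\lambda>0$. On a branch of length $\tau>0$, a position is deleted and leaves $a$ descendants with probability
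$$
\frac{\lambda\tau}{1+\lambda\tau}\quad\text{if }a=0,\qquad
\left(\frac1{1+\lambda\tau}-e^{-\lambda\tau}\right)\frac{(\lambda\tau)^{a-1}}{(1+\lambda\tau)^a}\quad\text{if }a\geq1,
$$
and distinct branches evolve independently. These probabilities are positive and decay geometrically. In the hidden state described in point~2 of Section~\ref{tree}, the inner branches, if any, contribute a positive factor that does not depend on $y$. Hence $\mu_\theta(y)\geq\beta^{1+|y|}$ for some $\beta\in(0,1)$, and
$$
0\geq\ell_n(\theta)\geq\sum_{j=1}^n(1+|Y_j|)\log\beta.
$$
So $\ell_n(\theta)$ is $\pro$-integrable for every $n$ and every $\theta_0\in\Theta_0$, and all the conclusions of Theorem~\ref{conv} hold.

\subsection{A log-likelihood that is not integrable}

Take a star tree and uniform emission laws. Given an everywhere positive law $\nu$ on $\N$ with mean $1$, let the pairs $(\delta^i,a^i)$ be independent, let $\delta^i+a^i$ have law $\nu$, and let $\delta^i$ be uniform on $\{0,1\}$ given any positive value of this sum. This defines a parameter with positive entries that satisfies Assumption~\ref{mean}.

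For $\theta$, let $\nu$ be the Poisson law of mean $1$. For $\theta_0$, take
$$
\nu_j=\frac{\alpha}{(j\log j)^2}\quad(j\geq2),\qquad
\nu_1=1-\sum_{j\geq2}j\nu_j,\qquad
\nu_0=\sum_{j\geq2}(j-1)\nu_j,
$$
with $\alpha>0$ small enough that $\nu_1>0$. Under $\pr$ the length $Z_n^1$ is Poisson with mean $n$, so that
$$
\ell_n(\theta)\leq-n+Z_n^1\log n-\log(Z_n^1!).
$$
Now $\espo[Z_n^1]=n$, whereas $\espo[\log(Z_n^1!)]\geq\sum_j\nu_j\log(j!)=\infty$. Thus $\espo[\ell_n(\theta)]=-\infty$ for every $n$, although the almost sure limit $\ell(\theta)$ is finite.

The $\mathbb{L}_1$ clause and the expectation formulas in Theorem~1\,i) of \citet{AG} therefore fail for this pair. The step at fault is the inference of $\espo[\log\mu_\theta(Y_1)]>-\infty$ from $\mu_\theta>0$, which is not valid when there are infinitely many possible blocks. The integrability hypothesis of Kingman's theorem fails here as well, even after grouping the steps.

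\section{Discussion}

The convergence of both log-likelihoods comes from the independence of the blocks and from inequalities \eqref{super} and \eqref{crude}. The divergence properties come from the fact that $\Q$ has mass at most one on each vector of lengths, even after reweighting the first sequence when the parameters lie in $\Theta_{marg}$. The shape of the tree plays no part in either argument.

Like the original result, Theorem~\ref{div} does not separate two parameters with the same $f$ but different insertion, deletion or substitution rates. Positivity of the divergence rates in that situation is not addressed here.

\end{document}
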